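# The Query Complexity of Likelihood Evaluation in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A masked diffusion model gives the log-likelihood of a length-$d$ sequence after $d$ evaluations of its denoiser. With only $N\ll d$ evaluations, the usual Monte Carlo estimator has error $\tilde O(d/\sqrt N)$, and known bounds on parallel unmasking give error $\tilde O(d/N)$. We determine the optimal error up to logarithmic factors: it is $d/N^{3/2}+\sqrt{d/N}$. The upper bound holds for every data distribution, given an accurate denoiser. It is attained by an estimator that uses two parallel rounds and is unbiased for the standard variational bound. The lower bound holds for all adaptive algorithms when the vocabulary is polynomially large, even if the denoiser is accurate to any prescribed inverse polynomial. In particular, estimating a probability within a fixed constant factor needs $\Omega(d)$ evaluations. We also prove that the optimal error with one round is $\tilde\Theta(d/N)$, so the second round is necessary.

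## I. Introduction

Masked diffusion models generate discrete sequences by repeatedly predicting masked tokens, and they have become an alternative to autoregressive language models [1]–[4]. Many uses of a language model require the log-likelihood of a given sequence. Examples include reporting perplexity, ranking candidate answers, and preference optimization [4], [5]. An autoregressive transformer returns this number in one forward pass. A masked denoiser returns only the separate conditional distributions of the masked tokens, so it must be called many times.

Three approaches are available for a sequence of length $d$. The first unmasks one token at a time and applies the chain rule, which takes $d$ evaluations. The second averages the denoising loss over $N$ random masks [6], [7], with error $\tilde O(d/\sqrt N)$. The third unmasks $N$ blocks and treats the tokens in each block as independent. Bounds developed for parallel sampling [9]–[11] show that its error is $\tilde O(d/N)$. To our knowledge, this is the best existing guarantee that holds for every distribution.

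***Question 1:** Can $N$ evaluations give a polynomially smaller error than $d/N$, without structural assumptions on the data?*

Each evaluation returns up to $d$ probability vectors. An algorithm may also choose its masks adaptively and query strings that disagree with the input. It is therefore unclear whether the chain rule is necessary even when high accuracy is required.

***Question 2:** What is the smallest error that any algorithm can achieve with $N$ evaluations?*

We answer the first question positively and resolve the second up to logarithmic factors.

### A. Our Contributions

**A Two-Round Estimator.** We give an estimator with expected error $\tilde O(d/N^{3/2}+\sqrt{d/N})$ for every distribution (Theorem III.1). At $N=\sqrt d$ this is $\tilde O(d^{1/4})$, compared with $\tilde O(d^{1/2})$ for independent blocks and $\tilde O(d^{3/4})$ for Monte Carlo. The main tool is a second-moment inequality showing that the denoising loss is almost monotone along a single unmasking trajectory.

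**Matching Lower Bounds.** Both terms are necessary for adaptive algorithms with arbitrary queries (Theorem IV.1). The two terms have different causes. The first comes from many sudden drops in the loss, which must be located separately. The second comes from weak dependence between all pairs of tokens.

**The Role of Adaptivity.** Algorithms that choose all their queries in advance have optimal error $\tilde\Theta(d/N)$ (Theorem IV.3). This covers stratified and antithetic choices of masks. Two rounds are thus necessary and sufficient for the optimal rate.

### B. Related Works

**Likelihood Estimation for Masked Models.** The random-mask estimator goes back to order-agnostic autoregressive models [6], [7]. Its relation to absorbing diffusion is established in [2], and its exactness in expectation for the true denoiser is studied in [8]. Variance reduction by low-discrepancy mask rates, budget allocation and shared masks appears in [3], [5]. We are not aware of an earlier minimax rate for this problem.

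**Parallel Unmasking.** The expected denoising loss decreases as more tokens are revealed. This fact underlies the pinning lemma in [12] and the sampling guarantees in [9]–[11]. We use it too, but our estimator sees only one sequence and one trajectory, so monotonicity in expectation is not enough.

**Query Lower Bounds.** Xun and Price [13] prove lower bounds for Gaussian diffusion sampling with polynomially accurate scores. Chen and Wang [14] show that masked diffusion sampling can require $\tilde\Omega(d)$ queries, because a random codebook is visible only in a narrow window of mask sizes. In our problem the algorithm is handed a sample, so it can find one such window by bisection. Our construction stacks many windows in such a way that a query probes only one of them. Price, Tian, Xun and Zhu [15] study the related problem of estimating total variation distance from prefix queries.

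**Techniques from Other Areas.** Novak [16] showed that adaptive randomized quadrature of monotone functions has error of order $N^{-3/2}$. Our allocation of the second round follows this idea. Our rank argument is in the spirit of the Graham–Pollak theorem [17] and uses the standard trace–rank inequality (see [18]). Both hard instances use the planted-model change of measure familiar from random constraint satisfaction [19].

## II. Problem Setup

Throughout, $d,S\ge2$, logarithms are natural, and $\Lambda=\log(dS)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde hides powers of $\Lambda$. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

### A. Masked Diffusion Models

Let $q$ be a distribution on $[S]^d$ and let $X=(X^1,\dots,X^d)\sim q$. For a masked string $z\in([S]\cup\{\mathrm{MASK}\})^d$, let $|z|$ be its number of unmasked positions. Let $z^{j\to v}$ be the result of writing $v$ at a masked position $j$. We denote by $q^j(\cdot|z)$ the law of $X^j$ given that $X$ agrees with the unmasked part of $z$. The exact absorbing scores are known multiples of these conditionals [2].

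A *denoiser* $\hat q$ assigns a distribution $\hat q^j(\cdot|z)$ on $[S]$ to every $z$ and every masked position $j$. One *evaluation* at $z$ returns all of these distributions.

Let $\pi$ be a uniform permutation of $[d]$, independent of $X$. Let $X_t$ be $X$ with only the positions $\pi(1),\dots,\pi(t)$ unmasked, and let $R_t$ be the set of remaining positions. For $j\in R_t$, define
$$\ell_t^j=-\log q^j(X^j|X_t),\qquad \hat\ell_t^j=-\log\hat q^j(X^j|X_t).$$

**Assumption II.1** (Denoiser Accuracy). For a given $\varepsilon\in[0,1]$ and every $0\le t<d$,
$$\mathbb E\,\mathrm{KL}\big(q^{\pi(t+1)}(\cdot|X_t)\,\big\|\,\hat q^{\pi(t+1)}(\cdot|X_t)\big)\le\varepsilon .$$

The left side is the excess training loss per token when $t$ tokens are visible. The exact denoiser has $\varepsilon=0$.

### B. Likelihood Evaluation

An algorithm receives $X\sim q$, makes at most $N$ evaluations, and outputs an estimate $\hat L$ of
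$$L=-\log q(X)=\sum_{t=0}^{d-1}\ell_t^{\pi(t+1)}. \tag{1}$$
Identity (1) is the chain rule. In terms of absorbing scores, it is the path product used in [20, Proposition V.1].

The algorithm does not know $q$. It may be randomized and may query arbitrary masked strings adaptively. A *round* is a batch of queries chosen before any of their answers is seen. The minimax error is
$$\mathcal R(N)=\inf_{\text{algorithms}}\ \sup_{(q,\hat q)}\ \mathbb E|\hat L-L|,$$
where the supremum is over pairs satisfying Assumption II.1.

## III. Guarantees for a Two-Round Estimator

### A. The Estimator

For $s\le t<d$, define the average gain from revealing the tokens between steps $s$ and $t$:
$$G(s,t)=\frac1{d-t}\sum_{j\in R_t}(\ell_s^j-\ell_t^j).$$
Let $\hat G(s,t)$ be the same quantity with $\hat\ell$ in place of $\ell$. It is computed from the evaluations at $X_s$ and $X_t$.

Algorithm 1 scores each token using the prediction made at the start of its block. It then subtracts an estimate of the gains accumulated inside the blocks. The first round identifies the blocks with large gains, and the second round spends more evaluations on them.

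> **Algorithm 1: Two-Round Likelihood Estimator**
>
> **Input:** sequence $X$, denoiser $\hat q$, budget $5\le N\le d$.
>
> 1. Set $K=\lfloor N/5\rfloor$ and $t_k=\lfloor kd/K\rfloor$. For $0\le k<K$, let $B_k=\{t_k,\dots,t_{k+1}-1\}$.
> 2. Draw $\pi$. For $k\le K-2$, independently draw $u_k$ uniformly from $B_{k+1}$.
> 3. *Round 1.* Evaluate $\hat q$ at $X_{t_k}$ for $k<K$ and at $X_{u_k}$ for $k\le K-2$. Set $g_k=\hat G(t_k,u_k)_+$ and $\Gamma=\sum_{k\le K-2}g_k$.
> 4. Set $n_k=1+\lfloor Kg_k/\Gamma\rfloor$ for $k\le K-2$, with $0/0=0$. Set $n_{K-1}=K$.
> 5. *Round 2.* For each $k$, draw $\tau_{k,1},\dots,\tau_{k,n_k}$ independently and uniformly from $B_k$. Evaluate $\hat q$ at every $X_{\tau_{k,i}}$.
> 6. Output
> $$\hat L=\sum_{k=0}^{K-1}\Big[\sum_{t\in B_k}\hat\ell_{t_k}^{\pi(t+1)}-\frac{|B_k|}{n_k}\sum_{i=1}^{n_k}\hat G(t_k,\tau_{k,i})\Big].$$

The two rounds use at most $2K$ and $3K$ evaluations, respectively.

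Given $X$ and $\pi(1),\dots,\pi(t)$, the position $\pi(t+1)$ is uniform on $R_t$. Hence, for any denoiser with positive outputs,
$$\mathbb E[\hat L\mid X]=\sum_t\mathbb E\big[\hat\ell_t^{\pi(t+1)}\mid X\big].$$
This is the usual variational bound, so Algorithm 1 has the same mean as the standard estimator even when the denoiser is inaccurate.

### B. Error Guarantee

**Theorem III.1.** *Under Assumption II.1, for every $q$ and every $5\le N\le d$, Algorithm 1 satisfies*
$$\mathbb E|\hat L-L|\lesssim\frac{\Lambda d}{N^{3/2}}+\Lambda^{3/2}\sqrt{\frac dN}+d\sqrt\varepsilon .$$

Theorem III.1 requires no smoothness, weak dependence or lower bound on probabilities. Up to logarithmic factors, the first term dominates the second when $N\le\sqrt d$. The last term is due to the learned denoiser. The proof is in Appendix I.

The main difficulty is that the loss need not decrease along a given trajectory. A few revealed tokens can briefly favor a wrong explanation of the sequence and raise the loss at all remaining positions. Round 1 cannot detect such an event inside a block. The following lemma bounds the total size of these increases.

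**Lemma III.2** (Almost Monotone Losses). *For every $q$ there are numbers $\rho_0,\dots,\rho_{d-1}$ with $\sum_t\rho_t\lesssim\Lambda^3$ such that*
$$\mathbb E\big[G(s,t)_-^2\big]\le\rho_t\qquad\text{for all }0\le s\le t<d.$$

Thus, at a typical step, the loss exceeds its value at any fixed earlier step by only $\tilde O(d^{-1/2})$. The proof is in Appendix IV-B.

## IV. Lower Bounds for Likelihood Evaluation

### A. Adaptive Algorithms

**Theorem IV.1.** *Let $\varepsilon\in(0,1]$, $S\ge4000d/\varepsilon$ and $1\le N\le d/200$. For every algorithm making at most $N$ evaluations, there is a pair $(q,\hat q)$ satisfying Assumption II.1 such that, with probability at least $1/3$,*
$$|\hat L-L|\gtrsim\frac{d}{N^{3/2}\sqrt{\log(d/\varepsilon)}}+\sqrt{\frac dN}.$$

For the second term, we add a weak random interaction to every pair of tokens. An evaluation measures only interactions between a masked and an unmasked position, and a rank argument shows that $N$ evaluations cannot recover their sum. For the first term, we use $2N$ random codebooks. The likelihood depends on all of their sizes, but each size can be learned only from queries in its own range of $|z|$. The proof is in Appendix II.

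**Corollary IV.2.** *Fix a constant $c\ge2$. Let $\varepsilon=d^{-c}$ and $4000d^{c+1}\le S\le d^{O(1)}$. For $5\le N\le d/200$,*
$$\mathcal R(N)=\tilde\Theta\Big(\frac d{N^{3/2}}+\sqrt{\frac dN}\Big).$$

This follows from the two theorems, since $d\sqrt\varepsilon\le1$. In terms of accuracy, an error of $\eta\in[3/d,1]$ nats per token costs $\tilde\Theta(\eta^{-2/3}+1/(d\eta^2))$ evaluations. Monte Carlo uses $\tilde O(\eta^{-2})$ evaluations and independent blocks use $\tilde O(\eta^{-1})$. A total error of $O(1)$ nats requires $\Omega(d)$ evaluations, with no logarithmic loss, so the chain rule is optimal in that regime.

### B. One-Round Algorithms

**Theorem IV.3.** *Under Assumption II.1, for $1\le N\le d$, one round of $N$ evaluations achieves $\mathbb E|\hat L-L|\lesssim\Lambda d/N+d\sqrt\varepsilon$.*

*Conversely, let $\varepsilon\in(0,1]$, $S\ge4000d/\varepsilon$ and $N\lceil\log(2000d/\varepsilon)\rceil\le d/1000$. For every one-round algorithm, there is a pair satisfying Assumption II.1 on which $|\hat L-L|\ge d/(80N)$ with probability at least $1/3$.*

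No mask schedule fixed in advance can therefore match Algorithm 1. The proof is in Appendix III.

## V. Conclusion

We have determined the minimax error of likelihood evaluation in masked diffusion models up to logarithmic factors, and shown that two rounds are necessary and sufficient to attain it. The upper bound covers every vocabulary size and includes exact denoisers. The lower bounds use a polynomially large vocabulary and a denoiser with inverse-polynomial average error. We leave open whether a better rate is possible for a constant-size vocabulary, or for a denoiser that is exact on every input.

# Appendix

We repeatedly use the standard inequality
$$\mathbb E_P\Big|\log\frac{dP}{dQ}\Big|\le\mathrm{KL}(P\|Q)+\sqrt{2\,\mathrm{KL}(P\|Q)}. \tag{2}$$
It follows from Pinsker's inequality, because $\mathbb E_P(\log\frac{dP}{dQ})_-\le\mathrm{TV}(P,Q)$.

## Appendix I. Proof of Theorem III.1

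Let $h_t=\mathbb E\,\ell_t^{\pi(t+1)}\in[0,\log S]$. We first record a bound on the change in the loss of one token.

**Lemma A.1.** *For $s\le t<d$, the variable $Y=\ell_s^{\pi(t+1)}-\ell_t^{\pi(t+1)}$ satisfies*
$$\mathbb EY=\mathbb E\,G(s,t)=h_s-h_t\ge0,\qquad \mathbb EY^2\lesssim\Lambda(h_s-h_t)+1/d .$$
*In particular, $\mathbb E\,G(s,t)^2\le\mathbb EY^2\lesssim\Lambda^2$.*

*Proof.* See Appendix IV-A.

Put $b=d/K$, so that $b/2\le|B_k|\le2b$.

**Step 1: The learned denoiser.** Let $\tilde L$ be the output formula with $\ell,G$ in place of $\hat\ell,\hat G$, keeping the same $n_k$ and $\tau_{k,i}$. For $s\le t$, the triple $(X,X_s,\pi(t+1))$ has the same law as $(X,X_s,\pi(s+1))$. So (2), Jensen's inequality and Assumption II.1 give
$$\mathbb E\big|\hat\ell_s^{\pi(t+1)}-\ell_s^{\pi(t+1)}\big|\le3\sqrt\varepsilon,\qquad \mathbb E|\hat G(s,t)-G(s,t)|\le6\sqrt\varepsilon. \tag{3}$$
Let $\mathcal H$ be generated by $X$, $\pi$ and the $u_k$. Given $\mathcal H$, each $n_k$ is fixed and each $\tau_{k,i}$ is uniform on $B_k$. Therefore $\mathbb E|\hat L-\tilde L|\le9d\sqrt\varepsilon$.

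**Step 2: The random order.** For $t\in B_k$, let
$$\xi_t=\ell_{t_k}^{\pi(t+1)}-\ell_t^{\pi(t+1)}-G(t_k,t).$$
By (1), $\tilde L-L=\sum_t\xi_t-D$, where
$$D=\sum_k\Big[\frac{|B_k|}{n_k}\sum_iG(t_k,\tau_{k,i})-\sum_{t\in B_k}G(t_k,t)\Big].$$
The variable $\xi_t$ has mean zero given $X,\pi(1),\dots,\pi(t)$, and these determine all earlier $\xi_{t'}$. By orthogonality and Lemma A.1,
$$\mathbb E\Big(\sum_t\xi_t\Big)^2\lesssim\Lambda\sum_k\sum_{t\in B_k}(h_{t_k}-h_t)+1\lesssim b\Lambda^2. \tag{4}$$

**Step 3: Comparing a block with its first-round estimate.** Fix $k\le K-2$ and $t\in B_k$, and define
$$\zeta_t=G(t_k,t)-\frac1{d-u_k}\sum_{j\in R_{u_k}}(\ell_{t_k}^j-\ell_t^j).$$
Given $X$, $u_k$ and $\pi(1),\dots,\pi(t)$, the set $R_{u_k}$ is a uniform subset of $R_t$ of size $d-u_k$. The variance bound for sampling without replacement and Lemma A.1 give $\mathbb E[\zeta_t^2\mid u_k]\lesssim\Lambda^2/(d-u_k)$.

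By definition, $G(t_k,t)=G(t_k,u_k)-G(t,u_k)+\zeta_t$. Hence
$$|G(t_k,t)|\le g_k+e_k+y_t, \tag{5}$$
where
$$e_k=|\hat G(t_k,u_k)-G(t_k,u_k)|,\qquad y_t=G(t_k,t)_-+G(t,u_k)_-+|\zeta_t|.$$
The index $u_k$ is uniform on $B_{k+1}$ and independent of $(X,\pi)$, and $|B_k|\le4|B_{k+1}|$. Lemma III.2 therefore yields
$$\sum_{t<t_{K-1}}\mathbb Ey_t^2\lesssim\sum_{u=0}^{d-1}\Big(\rho_u+\frac{\Lambda^2}{d-u}\Big)\lesssim\Lambda^3. \tag{6}$$

**Step 4: The second round.** Given $\mathcal H$, the variable $D$ has mean zero and variance at most
$$\mathcal V=\sum_k\frac{|B_k|}{n_k}\sum_{t\in B_k}G(t_k,t)^2 .$$
Since $n_k\ge Kg_k/\Gamma$, we have $\sum_{k\le K-2}g_k^2/n_k\le\Gamma^2/K$. By (5) and Minkowski's inequality,
$$\sqrt{\mathcal V}\le\frac{2b\Gamma}{\sqrt K}+2b\sum_{k\le K-2}e_k+\Big(2b\sum_{t<t_{K-1}}y_t^2\Big)^{1/2}+\Big(\frac{2b}K\sum_{t\in B_{K-1}}G(t_{K-1},t)^2\Big)^{1/2}. \tag{7}$$

To bound $\mathbb E\Gamma$, use $g_k\le G(t_k,u_k)+G(t_k,u_k)_-+e_k$. Each step lies in at most two of the intervals $[t_k,u_k)$, so $\sum_k\mathbb E\,G(t_k,u_k)\le2\log S$. Also $\sum_k\mathbb E\rho_{u_k}\lesssim\Lambda^3/b$. The Cauchy–Schwarz inequality and (3) then give
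$$\mathbb E\Gamma\lesssim\Lambda+\sqrt{K\Lambda^3/b}+K\sqrt\varepsilon .$$
We bound the other three terms of (7) by (3), (6) and Lemma A.1, respectively. The result is
$$\mathbb E|D|\le\mathbb E\sqrt{\mathcal V}\lesssim\frac{b\Lambda}{\sqrt K}+\sqrt{b\Lambda^3}+d\sqrt\varepsilon .$$
Combining this with Step 1, (4) and $K\ge N/10$ proves the theorem. ∎

## Appendix II. Proof of Theorem IV.1

Set $\alpha=\varepsilon/(2000d)$, so that $2/S\le\alpha$.

### A. A General Construction

Let $\omega$ be a random object with law $\mathbb P_0$. Suppose it determines nonnegative functions $W_0,\dots,W_d$ on masked strings such that
$$W_0(\mathrm{MASK}^d)=1,\qquad \mathbb E_0W_d(x)=1\quad\text{for all }x\in[S]^d .$$
The *planted law* draws $X$ uniformly and then draws $\omega$ from the law with density $W_d(X)$ relative to $\mathbb P_0$. Under this law, the conditional distribution of $X$ given $\omega$ is
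$$q_\omega(x)=\frac{W_d(x)}{S^dZ},\qquad Z=S^{-d}\sum_xW_d(x).$$
Define the denoiser by
$$\hat q_\omega^j(v|z)\propto W_{|z|}(z^{j\to v}),$$
and let it be uniform when all these weights vanish.

Probabilities below refer to the planted law, with $\pi$ and the algorithm's coins independent of $(X,\omega)$. In our examples, $W_t(X_u)>0$ almost surely for all $t,u$. We can thus define
$$U_t=\frac1S\sum_{v}\frac{W_t(X_t^{\pi(t+1)\to v})}{W_t(X_t)},\qquad V_t=\frac{W_{t+1}(X_{t+1})}{W_t(X_{t+1})}.$$

**Lemma A.2.** *Suppose $\mathbb EU_t\le1+\alpha$ and $\mathbb EV_t\le1+\alpha$ for all $t<d$. Suppose also that, for some $\Delta\ge2$, an algorithm run on $X$ and $\hat q_\omega$ satisfies*
$$\mathbb P\big(|\hat L-d\log S+\log W_d(X)|\ge\Delta\big)\ge0.4. \tag{8}$$
*Then there is an $\omega$ such that $(q_\omega,\hat q_\omega)$ satisfies Assumption II.1 and, on this pair, $|\hat L-L|\ge\Delta/2$ with probability at least $1/3$.*

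*Proof.* See Appendix IV-C.

### B. Weak Pairwise Interactions

For $i<j$ and $v,v'\in[S]$, let $J_{ij}(v,v')=J_{ji}(v',v)$ be independent $\mathcal N(-\frac1{2d},\frac1d)$ variables under $\mathbb P_0$. For every $t$, set
$$W_t(z)=\exp\Big(\sum_{i<j\text{ unmasked}}J_{ij}(z^i,z^j)\Big).$$
Under the planted law, given $X$, the entries remain independent. The planted entries $J^*_{ij}=J_{ij}(X^i,X^j)$ have law $\mathcal N(\frac1{2d},\frac1d)$, and the others keep their original law. Hence $V_t=1$ and
$$\mathbb EU_t=\frac{S-1+e^{t/d}}{S}\le1+\alpha .$$

Give the algorithm all unplanted entries. For a query $z$, let $T$ be the set of unmasked positions at which $z$ agrees with $X$. The answer is determined by known quantities and the sums
$$\sum_{i\in T}J^*_{ij},\qquad j\notin T,$$
so we give the algorithm these sums as well.

These are linear measurements of a Gaussian vector, each chosen as a function of earlier observations. Given the transcript, $J^*$ is therefore Gaussian. Its covariance is $1/d$ times the projection onto the orthogonal complement of the measurement vectors.

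Identify a vector indexed by pairs with a symmetric matrix with zero diagonal. Its squared norm is half the squared Frobenius norm. The measurement $(T,j)$ corresponds to $e_j\mathbf 1_T^\top+\mathbf 1_Te_j^\top$, which has zero diagonal because $j\notin T$. Any linear combination $M$ of the measurements from $N$ queries thus has zero diagonal and rank at most $2N$. The conditional variance of $\log W_d(X)=\sum_{i<j}J^*_{ij}$ is
$$\sigma^2=\frac1{2d}\min_M\|\mathbf 1\mathbf 1^\top-I-M\|_F^2 .$$

The symmetric matrix $H=\mathbf 1\mathbf 1^\top-M$ has unit diagonal and rank at most $2N+1$. The Cauchy–Schwarz inequality applied to its eigenvalues gives $\|H\|_F^2\ge d^2/(2N+1)$. Since $\|H-I\|_F^2=\|H\|_F^2-d$,
$$\sigma^2\ge\frac12\Big(\frac d{2N+1}-1\Big)\ge\frac d{12N}.$$
A Gaussian with standard deviation $\sigma$ lies within $\sigma/2$ of any fixed point with probability less than $0.4$. So (8) holds with
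$$\Delta_1=\tfrac12\sqrt{d/(12N)}\ge2. \tag{9}$$

### C. Stacked Codebooks

In this subsection assume $d\ge512N^2\log(1/\alpha)$. Set
$$K=2N,\qquad m=\lfloor d/(4K)\rfloor,\qquad\beta=e^{-1/K},\qquad a_k=4m(k-1)\quad(1\le k\le K).$$
Then $m\ge d/(8K)$ and $e^{-m/K}\le\alpha$. We call $[a_k,a_k+4m)$ the *window* of level $k$. The windows are disjoint.

**Construction.** A random *box* contains each pair $(j,v)\in[d]\times[S]$ independently with probability $\beta$. It is *compatible* with $z$ if it contains $(j,z^j)$ for every unmasked $j$. Under $\mathbb P_0$, each level $k$ independently draws a fair bit $\theta_k$ and then
$$M_k=\big\lceil\exp\big((a_k+m+2m\theta_k)/K\big)\big\rceil$$
independent boxes. Define
$$f_k(z)=\frac{\#\{\text{boxes of level }k\text{ compatible with }z\}}{M_k\,\beta^{|z|}},\qquad W_t(z)=\prod_{k:\,a_k\le t}f_k(z).$$

We have $\mathbb E_0[f_k(x)\mid\theta_k]=1$. Under the planted law, given $X$, the levels therefore remain independent and the bits remain fair. In each level, one uniformly chosen *planted box* is conditioned to contain all pairs $(j,X^j)$. The other boxes, which we call *decoys*, keep their original law.

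**Accuracy.** For $v\ne X^{\pi(t+1)}$, the memberships of $(\pi(t+1),v)$ in the boxes are independent Bernoulli$(\beta)$ variables. They are also independent of compatibility with $X_t$. The corresponding ratio in $U_t$ thus has mean one. For $v=X^{\pi(t+1)}$, the ratio is at most $\beta^{-K}=e$. So $\mathbb EU_t\le1+2/S\le1+\alpha$.

Next, $V_t=1$ unless $t+1=a_k$ for some $k$. In that case $V_t=f_k(X_{a_k})$, and
$$\mathbb E[V_t\mid\theta_k]\le1+\beta^{-a_k}/M_k\le1+e^{-m/K}\le1+\alpha .$$

**Each query probes one level.** For a string $z$ with $|z|\ge a_k+4m$, chosen independently of the decoys of level $k$,
$$\mathbb P(\text{some decoy of level }k\text{ is compatible with }z)\le2e^{(a_k+3m)/K}\beta^{a_k+4m}\le2\alpha. \tag{10}$$

Consider an ideal run in which the algorithm is given $X$ and the contents of all planted boxes. Level $k$ is *opened* at the first query with $|z|$ in its window. At that moment $\theta_k$ and all decoys of the level are revealed. When answering $z$, replace the factor $f_k$ of every unopened level with $a_k+4m\le|z|$ by the indicator of compatibility with its planted box.

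This run never inspects the bit or the decoys of an unopened level. Given its history, they keep their original independent laws.

If no decoy of level $k$ is compatible with $z$, then none is compatible with any $z^{j\to v}$. The replacement then changes the weights only by a factor independent of $v$, so the answer is unchanged. Apply (10) to each ideal query and each replaced level, and also to $z=X$ at every level. Except with probability $2\alpha K(N+1)\le d\alpha<0.01$, the real and ideal runs have the same output and
$$\log W_d(X)=d-\sum_{k=1}^K\log M_k. \tag{11}$$

**Anticoncentration.** At least $N$ levels remain unopened. For each of them, the two possible values of $\log M_k$ differ by at least $2m/K-\log2\ge m/K$.

We use the Erdős–Littlewood–Offord inequality [21]. It states that a sum of $n$ independent variables, each uniform on two points at distance at least $\gamma$, lies in any half-open interval of length $\gamma$ with probability at most
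$$2^{-n}\binom n{\lfloor n/2\rfloor}\le\min\{1/2,\,n^{-1/2}\}.$$

Take $\gamma=m/K$. An open interval of radius $\gamma\sqrt N/8$ is covered by $\lceil\sqrt N/4\rceil$ half-open intervals of length $\gamma$. This number is one when $N\le16$, and at most $\sqrt N/2$ otherwise. Given the ideal history, $\sum_k\log M_k$ therefore lies in any such open interval with probability at most $1/2$. By (11) and $m\ge d/(8K)$, condition (8) holds with
$$\Delta_2=\frac d{256N^{3/2}}\ge2. \tag{12}$$

### D. Combining the Bounds

If $d\ge512N^2\log(1/\alpha)$, apply Lemma A.2 with the larger of (9) and (12). Otherwise,
$$\frac d{N^{3/2}}\le\sqrt{512\log(1/\alpha)}\,\sqrt{\frac dN},$$
so (9) suffices. Since $\log(1/\alpha)\lesssim\log(d/\varepsilon)$, the theorem follows. ∎

## Appendix III. Proof of Theorem IV.3

**Upper bound.** Form the blocks of Algorithm 1 with $K=N$, and output $\sum_k\sum_{t\in B_k}\hat\ell_{t_k}^{\pi(t+1)}$. By (3), replacing $\hat\ell$ by $\ell$ costs at most $3d\sqrt\varepsilon$ in expectation. For fixed $\pi$, the resulting sum is $-\log Q_\pi(X)$ for a probability distribution $Q_\pi$, and
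$$\mathbb E\,\mathrm{KL}(q\|Q_\pi)=\sum_k\sum_{t\in B_k}(h_{t_k}-h_t)\le\frac{2d}N\log S .$$
This is the factorization bound of [9]–[11]. Inequality (2) gives the claim.

**Lower bound.** Keep $\alpha=\varepsilon/(2000d)$ and set $m=\lceil\log(1/\alpha)\rceil$. Use a single level of boxes with $\beta=1/e$. Draw $a$ uniformly from $\{1,\dots,\lfloor d/2\rfloor\}$ and take $M=\lceil e^{a+m}\rceil$ boxes. Define $f$ as in Appendix II-C. Let $W_t=1$ for $t<a$ and $W_t=f$ for $t\ge a$. The same calculations give $\mathbb EU_t\le1+\alpha$ and $\mathbb EV_t\le1+\alpha$.

Under the planted law, $a$ is independent of $X$, the planted box and the coins. The queries depend only on $X$ and the coins. We exclude two events.

- Some query has $|z|\in[a,a+2m)$. This has probability at most $2mN/\lfloor d/2\rfloor\le0.006$.
- A decoy is compatible with $X$ or with a query having $|z|\ge a+2m$. This has probability at most $2\alpha(N+1)\le0.001$.

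Outside these events, an answer is uniform if $|z|<a$ and is otherwise determined by the planted box. Given $X$, the planted box and the coins, the output then belongs to a list of $N+1$ numbers that does not depend on $a$. Moreover,
$$\log W_d(X)=d-\log M\in(d-a-m-1,\ d-a-m].$$

Let $\Delta=d/(40N)\ge2$. Each number on the list is within $\Delta$ of $d\log S-d+\log M$ for at most $2\Delta+2$ values of $a$. These values have total probability at most
$$\frac{(N+1)(2\Delta+2)}{\lfloor d/2\rfloor}\le\frac{18N\Delta}d=0.45 .$$
Thus (8) holds, and Lemma A.2 completes the proof. ∎

## Appendix IV. Proof of Supporting Lemmas

### A. Proof of Lemma A.1

Write $j=\pi(t+1)$. Exchangeability gives $\mathbb E\ell_s^j=h_s$, so $\mathbb EY=h_s-h_t$. The conditional mean of $Y$ given $X,\pi(1),\dots,\pi(t)$ is $G(s,t)$. This gives $\mathbb E\,G(s,t)=\mathbb EY$ and $\mathbb E\,G(s,t)^2\le\mathbb EY^2$.

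Given $\pi$ and $X_t$, the token $X^j$ has law $q^j(\cdot|X_t)$. Since $e^{-Y}=q^j(X^j|X_s)/q^j(X^j|X_t)$, we have $\mathbb Ee^{-Y}\le1$. With $\psi(y)=e^{-y}-1+y\ge0$, it follows that
$$0\le\mathbb E\psi(Y)\le h_s-h_t .$$
We have $\psi(y)\ge y^2/2$ for $y\le0$ and $\psi(y)\ge y^2/(2+y)$ for $y\ge0$. Taking $T=3\Lambda$ gives
$$\mathbb E[Y^2\mathbf 1_{Y\le T}]\le(2+T)(h_s-h_t).$$
Finally, $Y\le\ell_s^j$ and $\mathbb P(\ell_s^j>y)\le Se^{-y}$. Hence
$$\mathbb E[Y^2\mathbf 1_{Y>T}]\le(T^2+2T+2)Se^{-T}\lesssim1/d. \qquad∎$$

### B. Proof of Lemma III.2

Fix $s\le t$ and put $n=d-t$. For $1\le r\le n$, let
$$A=\{\pi(t+1),\dots,\pi(t+r)\},\qquad\Phi=\sum_{j\in A}(\ell_t^j-\ell_s^j).$$
Condition on $\pi$ and $X_t$. Let $P$ be the conditional law of the tokens in $A$, and let $Q=\bigotimes_{j\in A}q^j(\cdot|X_t)$. Since
$$e^\Phi=\prod_{j\in A}\frac{q^j(X^j|X_s)}{q^j(X^j|X_t)},$$
we have $\mathbb E_Qe^\Phi\le1$. By the chain rule and the monotonicity of $h$,
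$$\mathbb E\,\mathrm{KL}(P\|Q)=\sum_{i=0}^{r-1}(h_t-h_{t+i})\le r(h_t-h_{t+r-1}).$$

For $\lambda>0$, apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to $f=(\Phi-\lambda)_+$. Because $e^f\le1+e^{\Phi-\lambda}$, we obtain
$$\mathbb E(\Phi-\lambda)_+\le r(h_t-h_{t+r-1})+e^{-\lambda}.$$

Now condition instead on $X$ and $\pi(1),\dots,\pi(t)$. The set $A$ is then a uniform $r$-subset of $R_t$, so $\Phi$ has conditional mean $-rG(s,t)$. Define $\phi(\eta)=\mathbb E(G(s,t)_--\eta)_+$. Jensen's inequality gives
$$\phi(\lambda/r)\le h_t-h_{t+r-1}+e^{-\lambda}\qquad(\lambda>0,\ 1\le r\le n). \tag{13}$$

We use the identity $\mathbb E\,G(s,t)_-^2=2\int_0^\infty\phi(\eta)\,d\eta$. Fix $\lambda=2\Lambda$, so that $e^{-\lambda}\le d^{-2}$, and split the integral into three ranges.

- For $\eta\ge\lambda$, inequality (13) with $r=1$ gives $\phi(\eta)\le e^{-\eta}$.
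- For $\eta\in[\lambda/r,\lambda/(r-1)]$ with $2\le r\le n$, we have $\phi(\eta)\le\phi(\lambda/r)$.
- For $\eta\le\lambda/n$, we have $\phi(\eta)\le\lambda/n+\phi(\lambda/n)$.

It follows that $\mathbb E\,G(s,t)_-^2\le\rho_t$, where
$$\frac{\rho_t}2=\frac{1+\lambda}{d^2}+\frac{\lambda^2}{(d-t)^2}+\frac{\lambda\log S}{d-t}+\lambda\sum_{r=2}^{d-t}\frac{h_t-h_{t+r-1}}{r(r-1)} .$$
This quantity does not depend on $s$. For each $r$, telescoping gives
$$\sum_{t=0}^{d-r}(h_t-h_{t+r-1})\le(r-1)\log S .$$
Therefore $\sum_t\rho_t\lesssim\lambda^2+\lambda(1+\log d)\log S\lesssim\Lambda^3$. ∎

### C. Proof of Lemma A.2

By the definitions of $U_t$ and $V_t$,
$$\hat q_\omega^{\pi(t+1)}(X^{\pi(t+1)}|X_t)=\frac{W_{t+1}(X_{t+1})}{S\,U_tV_t\,W_t(X_t)} .$$
We multiply over $t$ and use $L=d\log S+\log Z-\log W_d(X)$. This gives
$$\Big(\sum_t\hat\ell_t^{\pi(t+1)}-L\Big)+\log Z=\sum_t(\log U_t+\log V_t). \tag{14}$$

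Let $\mathcal E(\omega)$ be the conditional expectation, given $\omega$, of the bracket on the left. It equals the sum over $t$ of the nonnegative quantities in Assumption II.1. The planted law of $\omega$ has density $Z$ relative to $\mathbb P_0$, so $\mathbb E\log Z$ is a KL divergence and is also nonnegative. Taking expectations in (14) and applying Jensen's inequality yields
$$\mathbb E\,\mathcal E(\omega)+\mathbb E\log Z\le2d\alpha=\varepsilon/1000 .$$

By Markov's inequality, Assumption II.1 fails with probability at most $0.001$. By (2),
$$\mathbb P(|\log Z|>1)\le0.001+\sqrt{0.002}<0.05 .$$
Together with (8), these bounds show that, with probability greater than $1/3$, Assumption II.1 holds and $|\hat L-L|\ge\Delta-1\ge\Delta/2$. Since $X\sim q_\omega$ given $\omega$, averaging over $\omega$ gives the required instance. ∎
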